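# THE LEAST ORDER OF AN EIGENPROBLEM FOR REGULARIZED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renaut and Guo [*SIAM J. Matrix Anal. Appl.*, 26 (2005), pp. 457–476] characterized the regularized total least squares (RTLS) solution by an eigenproblem whose matrix depends on that solution. We determine the price of removing this dependence in exact arithmetic. Let $A$ be $m\times n$ with $m\ge n$, and fix any regularization matrix $L$ of rank $p\ge3$, whose nonzero singular values have multiplicities $p_i$. For almost all data with an active constraint, one eigenproblem of order $p(2n+2-p)-\sum p_i^2$ yields the solution. No finite sequence of smaller eigenproblems, arithmetic operations, and radicals yields even one of its components. The order is $2n$ for $L=I$ and $n^2+n-2$ for the first-difference operator. We also find the least order for the penalized problem when its minimum is attained, and give an explicit solution-independent pencil for the constrained problem. The lower bounds follow from a general theorem: on every fixed irreducible variety other than an affine subspace, the stationary points of a generic Rayleigh quotient have the full symmetric group as their Galois group.

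**Key words.** total least squares, regularization, Rayleigh quotient, eigenvalue problem, Galois group

**AMS subject classifications.** 65F22, 65F15, 12F10, 90C20

## 1. Introduction.

Suppose that $A\in\mathbb R^{m\times n}$, $m\ge n$, and $b\in\mathbb R^m$ are both subject to error. Throughout we write $M=[A,b]^T[A,b]$ and $y=y(x)=(x^T,-1)^T$. The total least squares (TLS) solution of $Ax\approx b$ minimizes

$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}=\frac{y^TMy}{y^Ty}$$

and is found from one singular value decomposition (SVD) [9]. For ill-conditioned $A$ one solves instead the regularized TLS (RTLS) problem of Golub, Hansen, and O'Leary [8],

$$\min\phi(x)\quad\text{subject to}\quad\|Lx\|\le\delta,\tag{1.1}$$

or its penalized form,

$$\min\ \phi(x)+\mu\|Lx\|^2.\tag{1.2}$$

Here $\delta,\mu>0$. The constraint in (1.1) is called active if $\|Lx_{TLS}\|>\delta$.

Renaut and Guo [15] showed that, for an active constraint, the solution of (1.1) satisfies

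$$(M+\lambda_LN)y=-\lambda_Iy,\qquad y^TNy=0,\qquad N=\begin{pmatrix}L^TL&0\\0&-\delta^2\end{pmatrix},\tag{1.3}$$

with $\lambda_I=-\phi(x)$. Because $\lambda_L$ depends on $x$, their algorithms reach the solution as the limit of a sequence of eigenproblems. The methods of [4, 11, 19] for (1.1), and those of [3, 20] for (1.2), also have an outer iteration. Closely related problems need none. Least squares with a quadratic constraint and the trust-region subproblem each reduce to one eigenproblem of order about $2n$ [1, 7]. This raises the question of whether RTLS has such a reduction, and of what order.

We answer the question for every $L$ of rank $p\ge3$. Let $p_1,p_2,\dots$ be the multiplicities of the distinct nonzero singular values of $L$, and put

$$D_{\rm con}=p(2n+2-p)-\sum_ip_i^2,\qquad D_{\rm pen}=2D_{\rm con}+n-p+1.\tag{1.4}$$

Allow arithmetic, radicals, and any finite number of adaptively chosen eigenproblems, symmetric or not. For almost all data with an active constraint, exact solution of (1.1) requires an eigenproblem of order at least $D_{\rm con}$, and one of that order suffices. The same holds for (1.2) with $D_{\rm pen}$, when the minimum is attained. In particular, order $2n$ suffices for (1.1) only if $L^TL$ is a multiple of the identity. These results concern exact solution and place no limit on the speed of iterative approximation.

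The numbers (1.4) count complex stationary points. Such counts are known for generic polynomial programs [12] and have been studied for Rayleigh quotients on varieties [17]. For generic $N$, the count $n(n+1)$ for (1.3) is known, and the solutions can be found from two-parameter eigenproblems of order $O(n^2)$ [14]; see also [16]. A count alone gives no lower bound, however. Best rank-$j$ approximation of an $n\times n$ matrix has $\binom nj$ stationary points, and an eigenproblem of order $n$ finds them all.

What decides the matter is the Galois group. This use of Galois theory goes back to Bajaj [2] and to Nistér, Hartley, and Stewénius [13]. It was formalized by Duff [5], who asks when nearest-point problems have full symmetric group. We follow the strategy of Harris [10], which is to prove double transitivity and find a transposition. The difficulty here is that the constraint is fixed. It may be singular or highly symmetric, and stationary points may escape to infinity. We control all of these effects through one property of the Rayleigh quotient: $x$ stays stationary when a matrix annihilating $y(x)$ is added to $M$.

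The general theorem, the counts, and the least orders are established in section 2. An explicit pencil is given in section 3, and examples, including the problem with two quadratic constraints, in section 4.

## 2. Theoretical development.

### 2.1. Rayleigh quotients on a variety.

We first let $M$ range over the space $\mathbb S$ of complex symmetric matrices of order $n+1$, and write $\omega=\dim\mathbb S$. Transposes do not conjugate. *Generic* means outside a proper algebraic subset.

Fix an irreducible variety $X\subseteq\mathbb C^n$ of dimension $k\ge1$, a polynomial $h$, and $Q\in\mathbb S$ such that $q(x)=y^TQy$ does not vanish identically on $X$. Let $U$ be the set of smooth points of $X$ with $q\ne0$. A *stationary point* is a critical point on $U$ of

$$\psi_M(x)=\frac{y^TMy}{q(x)}+h(x).\tag{2.1}$$

The choice $Q=I$ gives TLS, and $q\equiv1$ gives a quadratic objective. With $K=L^TL$, we assume one of the following.

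- (H1) $X$ is not an affine subspace.
- (H2) $X=\mathbb C^n$, $Q=I$, and $h(x)=\mu x^TKx$ with $K\ne0$.

Let $\bar X\subseteq\mathbb P^n$ be the closure of $\{[y(x)]:x\in X\}$, and regard $U$ as a subset of it. Let $\hat X\subseteq\mathbb C^{n+1}$ be the cone over $\bar X$. For $x\in U$, the tangent space of $\hat X$ at $y$ splits as

$$T_x=\mathbb Cy\oplus V_x,\qquad V_x=\{v\in T_x:y^TQv=0\},\qquad\dim V_x=k.$$

Extend $h$ to a function $H(y)$ homogeneous of degree zero. Then $x$ is stationary if and only if

$$2v^TMy+q(x)\,dH_y(v)=0\quad\text{for all }v\in V_x.\tag{2.2}$$

For fixed $x$, these equations define an affine subspace $\mathcal E_x\subset\mathbb S$ of codimension $k$. It is invariant under addition of any $M'\in\mathbb S$ with $M'y=0$.

The functional $M\mapsto v^TMy$ corresponds to a product of two linear forms. By unique factorization, for nonzero vectors,

$$v^TMy=w^TMz\ \text{ for all }M\quad\Longrightarrow\quad\{[v],[y]\}=\{[w],[z]\}.\tag{2.3}$$

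The set $\mathcal I=\{(x,M):x\in U,\ M\in\mathcal E_x\}$ is an affine bundle over $U$. It is therefore smooth and irreducible, of dimension $\omega$. Let $\pi:\mathcal I\to\mathbb S$ be the projection.

**LEMMA 2.1.** *There are an integer $D\ge1$ and a hypersurface $\Sigma\subset\mathbb S$ such that $\pi$ is a covering with $D$ sheets over $\mathbb S\setminus\Sigma$. For $M\notin\Sigma$, the $D$ stationary points are nondegenerate and have distinct values $t_1,\dots,t_D$.*

*Proof.* Regard the Hessian at a stationary point as a form on $V_x$. Adding $M'$ with $M'y=0$ changes it by the restriction of $2M'/q(x)$, and this restriction is arbitrary. Hence the Hessian is an affine map of $\mathcal E_x$ *onto* the symmetric forms on $V_x$.

Solving (2.2) for $k$ coordinates of $M$ shows that the Jacobian of $\pi$ is the Hessian determinant times a nonvanishing factor. So $\pi$ is dominant and generically finite, and it is an unramified covering outside a hypersurface. The gradient of $t_j$ with respect to $M$ is $y(x_j)y(x_j)^T/q(x_j)$. These gradients are distinct, so the values are distinct after $\Sigma$ is enlarged. $\square$

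The polynomial $\Phi(t)=\prod_j(t-t_j)$ has coefficients rational in $M$. Its Galois group over $\mathbb C(M)$ equals the monodromy group of the covering, that is, the group of permutations of the stationary points produced by loops in $\mathbb S\setminus\Sigma$ [10].

To compute this group we use the irreducible variety

$$\mathcal P=\{(x,[v]):x\in U,\ 0\ne v\in V_x\},\qquad\dim\mathcal P=2k-1.$$

Call $(x,[v])$ *exceptional* if either

1. $[v]\in\bar X\setminus U$, or
2. $[v]=[y(x')]$ for some $x'\in U$ with $y(x)\in V_{x'}$ and $\mathcal E_x\cap\mathcal E_{x'}\ne\emptyset$.

**LEMMA 2.2.** *Under (H1) or (H2), the exceptional points lie in a proper algebraic subset of $\mathcal P$.*

*Proof.* Assume (H1) and suppose the contrary. Both kinds of exceptional points form constructible sets, so one kind contains a nonempty Zariski open set $\mathcal O\subseteq\mathcal P$. Taking closures gives $V_x\subseteq\hat X$ for all $x\in U$. We show that, on some open set, $V_x$ has a holomorphic basis whose derivatives lie in $T_x$.

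For the first kind, $\mathbb P(V_x)$ lies in $\bar X\setminus U$, which has dimension at most $k-1$. It is thus one of finitely many components of that set, and so is independent of $x$. A constant basis will do.

For the second kind, let $(x,[v])\in\mathcal O$. The tangent space $T_{x'}$ of $\hat X$ at $v$ contains $V_x$, because $v\in V_x\subseteq\hat X$. It also contains $y(x)$, and hence equals $T_x$. Choose a local holomorphic basis $v_i(x)$ of $V_x$ with $(x,[v_i(x)])\in\mathcal O$. Each $v_i$ maps into $\hat X$, so its derivatives lie in the tangent space at $v_i(x)$, which is $T_x$.

The derivatives of $y(x)$ also lie in $T_x$. Therefore $T_x$ is locally constant, and $\hat X$ is a linear space. This contradicts (H1).

Under (H2), choose a real unit vector $u$ with $\kappa=u^TKu>0$, and put $x=2u$, $x'=-u/2$, $y'=y(x')$. Then $y^Ty'=0$ and $dH_y(y')=2\mu x^TK(x'-x)$. Equation (2.2) requires $y^TMy'=25\mu\kappa$ at $x$, and $y^TMy'=25\mu\kappa/16$ at $x'$. The conditions that $[v]\in U$ and that the two required values differ are Zariski open. They define a nonempty set without exceptional points. $\square$

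**THEOREM 2.1.** *Under (H1) or (H2), the Galois group of $\Phi$ over $\mathbb C(M)$ is the symmetric group $S_D$. For generic $M$, each coordinate that is nonconstant on $X$ takes distinct values at the $D$ stationary points.*

*Proof.* We may assume $D\ge2$.

*Step 1: double transitivity.* Let

$$\mathcal I_2=\{(x,x',M):x,x'\in U,\ x\ne x',\ M\in\mathcal E_x\cap\mathcal E_{x'}\}.$$

By (2.3), the linear parts of the $2k$ equations (2.2) at $x$ and $x'$ are independent unless $y(x')\in V_x$ and $y(x)\in V_{x'}$. In that case their rank is exactly $2k-1$.

The independent pairs form a dense open subset of $U\times U$. Over them $\mathcal I_2$ is an affine bundle, irreducible of dimension $\omega$. The dependent pairs for which the equations are consistent are exceptional. By Lemma 2.2, the part of $\mathcal I_2$ over these pairs has dimension at most

$$(2k-2)+\omega-(2k-1)=\omega-1.$$

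Thus $\mathcal I_2$ has dimension $\omega$ and exactly one component of that dimension. Since $D\ge2$, this component dominates $\mathbb S$. The covering of $\mathbb S\setminus\Sigma$ by ordered pairs of distinct stationary points is therefore connected, which is double transitivity.

The same component dominates $U\times U$. If a coordinate is nonconstant on $X$, its values at $x$ and $x'$ agree only on a subset of $\mathcal I_2$ of dimension less than $\omega$. This proves the second assertion.

*Step 2: a simple fold.* Let $\mathcal R\subset\mathcal I$ be the set where the Hessian is singular. The Hessian maps each $\mathcal E_x$ affinely onto the symmetric forms. Hence $\mathcal R$ is irreducible of dimension $\omega-1$, and the Jacobian of $\pi$ vanishes to first order wherever the Hessian has nullity one. Moreover, every $(x,[v])\in\mathcal P$ occurs as such a point together with its null direction.

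We claim that $\dim\pi(\mathcal R)=\omega-1$. Otherwise the fibers of $\pi|_{\mathcal R}$ have positive dimension. Pairs of distinct points in a common fiber then form a subset of $\mathcal I_2$ of dimension at least $\omega$ that does not dominate $\mathbb S$. Step 1 excludes this.

Choose a generic point $(x_0,M_0)\in\mathcal R$, and let $v_0$ span the null space of its Hessian. Then $(x_0,[v_0])$ is not exceptional, $\pi|_{\mathcal R}$ is an immersion there, and $M_0$ is a smooth point of $\Sigma$. Since the Jacobian has a simple zero, $\pi$ has the local form $(\xi,w)\mapsto(\xi^2,w)$. Take a small coordinate polydisc $\mathcal B$ about $M_0$ over which this form holds and in which $\Sigma$ is the first coordinate hyperplane. The tangent hyperplane of $\Sigma$ at $M_0$ is the image of $d\pi$. Differentiating the stationarity equations shows that it is the kernel of

$$\nu(M')=v_0^TM'y(x_0).$$

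*Step 3: no other sheet moves.* The fundamental group of $\mathcal B\setminus\Sigma$ is infinite cyclic. The cycles of the permutation induced by a generator correspond to the connected components of $\pi^{-1}(\mathcal B\setminus\Sigma)$. The fold supplies one component with two sheets.

Let $\mathcal C$ be any component with more than one sheet. By compactness of $\mathbb P^n$, there are $(x_j,M_j)\in\mathcal C$ with $M_j\to M_0$ and $[y(x_j)]\to[z]\in\bar X$. Suppose that $M_j'$ is parallel to $\mathcal E_{x_j}$ and that $M_j'\to M'$. We claim that

$$\nu(M')=0.\tag{2.4}$$

If not, a small closed disc $\{M_0+\tau M':|\tau|\le\epsilon\}$ lies in $\mathcal B$ and meets $\Sigma$ only at its center, transversally. By Rouché's theorem, for large $j$ the disc $\{M_j+\tau M_j':|\tau|\le\epsilon\}$ also meets $\Sigma$ exactly once, transversally. It therefore contains a loop based at $M_j$ that generates the fundamental group. The point $x_j$ is stationary for *every* matrix in this disc, so the loop lifts to a closed loop in $\mathcal C$. Then $\mathcal C$ has one sheet, a contradiction.

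Every $M'$ with $M'z=0$ is a limit of matrices $M_j'$ with $M_j'y(x_j)=0$. By (2.4), $\nu(M')=w^TM'z$ for some $w$ and all $M'\in\mathbb S$. By (2.3), $[z]$ equals $[y(x_0)]$ or $[v_0]$.

Suppose $[z]=[v_0]$. Since $(x_0,[v_0])$ is not exceptional, $[z]=[y(x')]$ with $x'\in U$. Then $\mathcal E_{x_j}\to\mathcal E_{x'}$, so $M_0\in\mathcal E_{x'}$. By (2.4), $\nu$ vanishes on all directions of $\mathcal E_{x'}$, so $\nu(M')=w^TM'y(x')$ with $w\in V_{x'}$. Now (2.3) gives $y(x_0)\in V_{x'}$, which makes $(x_0,[v_0])$ exceptional after all.

Hence $(x_j,M_j)\to(x_0,M_0)$, and $\mathcal C$ is the component supplied by the fold. The generator thus induces a transposition. A doubly transitive group containing a transposition is $S_D$. $\square$

### 2.2. The number of stationary points.

For symmetric $M$ and $N$ of the same order, call $(\theta,\lambda,[y])$ a *critical triple* if $y\neq 0$ and

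$$(M+\theta N-\lambda I)y=0,\qquad y^TNy=0.$$

Put $\chi(\theta,\lambda)=\det(M+\theta N-\lambda I)$. For real $N$ we use an orthonormal basis in which $N=\operatorname{diag}(0,N_1)$ with $N_1$ nonsingular, and partition $M$ accordingly. Then

$$\chi=\ell(\lambda)\det(\theta I+C(\lambda)),\qquad\ell(\lambda)=\det N_1\det(M_{00}-\lambda I),$$

where

$$C=N_1^{-1}G,\qquad G(\lambda)=M_{11}-\lambda I-M_{10}(M_{00}-\lambda I)^{-1}M_{01}.\tag{2.5}$$

**LEMMA 2.3.** *Let $N$ be any real symmetric matrix of order $d$ and rank $\rho\ge3$, whose nonzero eigenvalues have multiplicities $\rho_i$. The following hold for generic $M$.*

1. *The nullity of $M+\theta N-\lambda I$ is at most one for all $\theta,\lambda\in\mathbb C$.*
2. *At each critical triple, $\theta$, $y^Ty$, $Ny$, and $y_d$ are nonzero, and $\theta$ is a root of $\chi(\cdot,\lambda)$ of multiplicity exactly two. Distinct triples have distinct $\lambda$.*
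3. *The number of critical triples is $2(d-\rho)(\rho-1)+\rho^2-\sum\rho_i^2$.*

*Proof.* 1. Symmetric matrices of nullity at least two have codimension three, and there are only two parameters. Consequently, at a zero of $\chi$ the adjugate is $\gamma yy^T$ with $\gamma\ne0$, and

$$\chi_\theta=\gamma\,y^TNy,\qquad\chi_\lambda=-\gamma\,y^Ty.$$

Critical triples therefore correspond to multiple roots of $\chi(\cdot,\lambda)$.

If $N$ is a multiple of $I$, there are no critical triples, because an eigenvector for a simple eigenvalue of $M$ has $y^Ty\ne0$. This agrees with statement 3, and we now exclude this case.

2. The quadric $y^TNy=0$ in $\mathbb P^{d-1}$ is irreducible of dimension $d-2$. A given triple imposes $d$ independent conditions on $M$. Hence triples with $\theta=0$, or with $[y]$ in a given proper algebraic subset of the quadric, occur only for nongeneric $M$. This proves the nonvanishing assertions.

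By the Lagrange multiplier rule, the triples are now exactly the stationary points of $y^TMy/y^Ty$ on the quadric in the chart $y_d=-1$, and $\lambda$ is the value. By Lemma 2.1 they are nondegenerate and their values are distinct.

Since $\chi_\lambda\ne0$, the eigenpair continues holomorphically as $\lambda(\theta),y(\theta)$. Put $B=M+\theta N-\lambda I$. At the triple,

$$\lambda'=0,\qquad By'=-Ny,\qquad\lambda''\,y^Ty=2y^TNy'.$$

The Hessian is a nonzero multiple of the form $B$ on $\{v:v^TNy=0\}/\mathbb Cy$. If $\lambda''=0$, then $y'$ would be a nonzero null vector of this form. Thus $\lambda''\ne0$, and the root is exactly double.

3. Let $\Delta(\lambda)$ be the discriminant of $\chi(\cdot,\lambda)$, regarded as a binary form of degree $\rho$. Its two leading coefficients are $\ell$ and $\ell\operatorname{tr}C$. At an eigenvalue of $M_{00}$ with eigenvector $w$, the residue of $\operatorname{tr}C$ is a nonzero multiple of $w^TM_{01}N_1^{-1}M_{10}w$, which is generically nonzero. So $\theta=\infty$ is never a multiple root.

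By statement 2, at a zero $\lambda_0$ of $\Delta$ exactly two roots meet, and their difference has exact order $(\lambda-\lambda_0)^{1/2}$. The zeros of $\Delta$ are therefore simple, and the number of triples is $\deg\Delta$. In terms of the roots $\theta_i(\lambda)$,

$$\Delta=\ell^{\,2\rho-2}\prod_{i<j}(\theta_i-\theta_j)^2.$$

As $\lambda\to\infty$, first-order perturbation theory in (2.5) gives the roots as $(\lambda-a)/\kappa+o(1)$. Here $\kappa$ is a nonzero eigenvalue of $N$, and $a$ runs through the eigenvalues of the compression of $M$ to its eigenspace. These are generically distinct. Two roots belonging to the same $\kappa$ thus have a difference with a nonzero limit, and all other differences grow linearly. The product has order $\rho^2-\sum\rho_i^2$, and $\deg\ell=d-\rho$. $\square$

For $N$ in (1.3) we have $d=n+1$ and $\rho=p+1$, and the multiplicities are the $p_i$ and $1$. So $\phi$ has $D_{\rm con}$ stationary points on $x^TKx=\delta^2$. With $K$ in place of $N$, the count is $D_{\rm con}-2n$.

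**LEMMA 2.4.** *Under (H2), with $p\ge3$, we have $D=D_{\rm pen}$.*

*Proof.* The stationary points depend only on $M/\mu$. We may therefore fix a generic $M=\begin{pmatrix}S&c\\c^T&\beta\end{pmatrix}$ and count for small $\mu\ne0$. With $\lambda=\phi(x)$, stationarity is equivalent to

$$(S+\theta K-\lambda I)x=c,\qquad\theta x^TKx+c^Tx+\lambda-\beta=0,\qquad\theta=\mu(1+x^Tx).\tag{2.6}$$

Consider solutions with $\mu\to0$, passing to subsequences as needed. If $x$ stays bounded, then $\theta\to0$, $\lambda$ stays bounded, and $y$ tends to an eigenvector of $M$. These are the $n+1$ nondegenerate stationary points of $\phi$, and each accounts for exactly one solution.

Now let $\|x\|\to\infty$ and $x/\|x\|\to z_*$. If $(\theta,\lambda)$ has a finite limit, then $(S+\theta_*K-\lambda_*I)z_*=0$ and $\theta_*z_*^TKz_*=0$. This leaves two cases:

(a) $(\theta_*,\lambda_*,[z_*])$ is one of the $D_{\rm con}-2n$ critical triples of $(S,K)$;

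(b) $\theta_*=0$, and $z_*$ is one of the $n$ eigenvectors of $S$.

Suppose instead that $(\theta,\lambda)$ is unbounded. Since $(\theta K-\lambda I)x/\|x\|$ is bounded, $z_*$ is an eigenvector of $K$, say for $\kappa$. Project the first equation of (2.6) onto that eigenspace. This shows that $\theta\kappa-\lambda$ converges and that $z_*$ is an eigenvector of the compression of $S$. The compression has simple eigenvalues, so $z_*^Tz_*\ne0$. Then $\lambda=\phi(x)$ converges, which forces $\theta\to\infty$ and $\kappa=0$. The last case is thus:

(c) $\theta\to\infty$, and $z_*$ is one of the $n-p$ eigenvectors of the compression of $S$ to the null space of $K$.

In all three cases $z_*^Tz_*\ne0$. Rescale $z_*$ so that $z_*^Tz_*=1$, and write $x=z/s$ with $z\to z_*$ and $s\to0$. Then (2.6) becomes

$$(S+\theta K-\lambda I)z=sc,\qquad z^Tz=1,\tag{2.7}$$

$$\theta z^TKz+s\,c^Tz+s^2(\lambda-\beta)=0,\qquad\mu=\frac{\theta s^2}{1+s^2}.\tag{2.8}$$

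In cases (a) and (b), $\lambda_*$ is a simple eigenvalue of $S+\theta_*K$, so (2.7) determines $(z,\lambda)$ holomorphically from $(\theta,s)$.

In case (a), $\theta_*\ne0$. At $s=0$ the function $z^TKz=\lambda'(\theta)$ has a simple zero at $\theta_*$, by the proof of Lemma 2.3. So (2.8) determines $\theta(s)$, and $\mu(s)$ has a double zero.

In case (b), $z_*^TKz_*$ and $c^Tz_*$ are generically nonzero. So $\theta(s)$ has a simple zero and $\mu(s)$ a triple zero.

In case (c), put $\eta=1/\theta$ and $z=z_0+\eta w$, with $z_0$ in the null space and $w$ in the range of $K$. The first equation of (2.7) becomes $(S-\lambda I)z+Kw=sc$, so $w$ has a limit $w_*$. Since $\lambda_*$ is simple for the compression, (2.7) determines $(z_0,w,\lambda)$ holomorphically from $(\eta,s)$. The first term of (2.8) is $\eta w^TKw$, and $w_*^TKw_*$ and $c^Tz_*$ are generically nonzero. So $\eta(s)$ and $\mu(s)$ have simple zeros.

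A zero of $\mu(s)$ of order $j$ accounts for exactly $j$ solutions. The total is

$$(n+1)+2(D_{\rm con}-2n)+3n+(n-p)=D_{\rm pen}.\qquad\square$$

### 2.3. Finite sequences of eigenproblems.

For a field $F\subseteq\mathbb R$, let $F^{[r]}$ be the smallest subfield of $\mathbb C$ containing $F$ that is closed under taking radicals and under taking roots of nonzero polynomials of degree at most $r$. It is also closed under complex conjugation.

Starting from numbers in $F$, all of the following can be carried out within $F^{[r]}$:

- linear solves and QR and Cholesky factorizations of any size;
- eigenproblems for matrices and regular pencils of order at most $r$;
- SVDs and generalized SVDs of matrices with at most $r$ columns;
- regular quadratic eigenproblems of size at most $r/2$.

Branching creates no new numbers. A number outside $F^{[r]}$ is therefore beyond the reach of every finite sequence of these operations, however they are chosen.

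The next lemma is standard; compare [5, 13].

**LEMMA 2.5.** *Let a separable polynomial of degree $D\ge5$ have Galois group over a field $F\subseteq\mathbb C$ containing the alternating group $A_D$. Let $F'$ be a purely transcendental extension of $F$, or the splitting field of a binomial, or the splitting field of a polynomial of degree less than $D$. Then the group over $F'$ still contains $A_D$.*

*Proof.* A purely transcendental extension does not change the group. In the other cases the new group is normal in the old one, and the quotient is a quotient of $\operatorname{Gal}(F'/F)$. If the new group does not contain $A_D$, it is trivial. Then $\operatorname{Gal}(F'/F)$ is not solvable and has order at least $D!/2>(D-1)!$. This rules out both kinds of splitting field. $\square$

In what follows, $F_0$ is any countable subfield of $\mathbb R$. It may contain all constants used by an algorithm.

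**THEOREM 2.2.** *Let $X$, $Q$, and $h$ be defined over $F_0$ and satisfy (H1) or (H2), and suppose $D\ge5$. For almost every real $M$, put $F=F_0(M)$. Then the value and all coordinates of every stationary point lie in $F^{[D]}$. Neither the value nor any coordinate that is nonconstant on $X$ lies in $F^{[D-1]}$.*

*Proof.* Automorphisms of $\mathbb C$ that fix $F$ permute the stationary points. For generic $M$ it follows that $\Phi\in F[t]$. The points are separated by their values and, by Theorem 2.1, by each nonconstant coordinate. So the value of a stationary point, or any one such coordinate, generates the same field over $F$ as the whole point. This proves the first assertion and reduces the second to the value.

For almost every $M$, the entries on and above the diagonal are algebraically independent over $F_0$. By Theorem 2.1 the group of $\Phi$ over $F$ is then $S_D$. Each element of $F^{[D-1]}$ lies at the top of a finite tower of splitting fields as in Lemma 2.5. Over that field $\Phi$ is still irreducible, so it has no root there. $\square$

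**THEOREM 2.3.** *Let $m\ge n$ and $\operatorname{rank}L\ge3$. Let $F_0$ contain $\delta$, $\mu$, and the entries of $L$, and put $F=F_0(A,b)$. The following hold for almost every $(A,b)$.*

1. *If the constraint is active, then (1.1) has a unique solution. Each of its components, as well as $\lambda_I$ and $\lambda_L$, belongs to $F^{[r]}$ if and only if $r\ge D_{\rm con}$.*
2. *If the minimum in (1.2) is attained, then the minimizer is unique. Each of its components, as well as the minimum value, belongs to $F^{[r]}$ if and only if $r\ge D_{\rm pen}$.*

*In both cases the minimum value is the smallest real eigenvalue of the companion matrix of $\Phi$, and the minimizer follows from it by arithmetic.*

*Proof.* Adding $\tau I$ to $M$ adds $\tau$ to all values and leaves the stationary points unchanged. The sets of $M$ excluded by our genericity statements may thus be taken invariant under these shifts. Since $m\ge n$, the matrices $[A,b]^T[A,b]+\tau I$ fill an open set. Hence $M$ is generic for almost all data.

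We first check that (1.1) is solved at a stationary point on the irreducible quadric $x^TKx=\delta^2$. The Rayleigh quotient attains its minimum over the real cone $y^TNy\le0$. An interior minimizer would be the TLS eigenvector, which is infeasible. So every minimizer has $y^TNy=0$.

Suppose a minimizer has $y_{n+1}=0$. Then $Ny=0$, and $y+sw$ is feasible for all real $s$ whenever $w^TNw<0$. Such $w$ span the space, so $y$ is an eigenvector of $M$ in the null space of $N$. Generically there is none. Thus every minimizer corresponds to a finite stationary point.

In both problems, uniqueness follows from Lemma 2.1. A stationary point with a real value is real, because its conjugate has the same value. So the minimum is the smallest real root of $\Phi$. The degree $D$ of $\Phi$ is given by Lemmas 2.3 and 2.4, and

$$D\ge D_{\rm con}\ge2p(n+1-p)\ge2n>n+1,\qquad D\ge6.\tag{2.9}$$

It remains to pass from $F_0(M)$ to $F$. Let the entries $a_{ij}$ of $[A,b]$ be algebraically independent over $F_0$. If $m>n$, put $\tau=0$. If $m=n$, take a real $\tau$ transcendental over $F$. Put $M'=M+\tau I$. Adjoin to $F_0$ the upper triangular entries of $M'$ and the $a_{ij}$ with $i>j$. Their number equals the transcendence degree of $F(\tau)$ over $F_0$.

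The rest of $F(\tau)$ is recovered as follows. If $m=n$, then $\tau$ is an eigenvalue of $M'$, a matrix of order $n+1$. For $j\le\min(m,n+1)$, the inner products of column $j$ with the earlier columns express $a_{1j},\dots,a_{j-1,j}$ as affine functions of $a_{jj}$. The norm of the column then gives a quadratic equation for $a_{jj}$. If $m=n$, the last column is obtained from a linear system.

The numbers first adjoined are therefore algebraically independent. So $F(\tau)$ lies in a tower over $F_0(M')$ of the extensions in Lemma 2.5. It follows that the group of $\Phi$ over $F$ contains $A_D$, and the proof of Theorem 2.2 applies.

Finally, $\lambda_L$ is rational in the data and the solution. Conversely, by (1.3), $\lambda_I$ is obtained from $\lambda_L$ by an eigenproblem of order $n+1<D_{\rm con}$. $\square$

**REMARK 2.1.** Transcendental data are not essential. Let $L$, $\delta$, and $\mu$ be rational and $F_0=\mathbb Q$. By Hilbert's irreducibility theorem, specialization preserves the Galois group outside a thin set, and thin sets have density zero among integer points [18, Chap. 3]. Theorem 2.3 thus holds for all but a vanishing proportion of the integer data with entries in $[-R,R]$, as $R\to\infty$.

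## 3. Computational considerations.

### 3.1. A solution-independent eigenproblem.

The companion matrix has the least possible order, but its entries are complicated functions of the data. A larger pencil can be written down directly. It is related to the two-parameter formulations in [14, 16].

Let $N$ be as in (1.3), and let $\Pi$ be the orthogonal projector onto its null space. Consider the eigenproblem

$$MYN-NYM-N(Y+Y^T)N=\lambda\,(YN-NY),\qquad\Pi Y\Pi=0,\tag{3.1}$$

for a matrix $Y$ of order $n+1$. Both sides of the first equation vanish when multiplied by $\Pi$ on the left and on the right. So (3.1) is a square generalized eigenproblem of order $(n+1)^2-(n-p)^2$, with coefficients affine in $M$.

**THEOREM 3.1.** *Let $m\ge n$ and $\operatorname{rank}L\ge3$. For almost every $(A,b)$ with an active constraint, the smallest real eigenvalue of (3.1) is $\lambda_*=\phi(x_{RTLS})$. Its eigenspace is one-dimensional. For an eigenvector $Y$, the last column of $Y+Y^T$ is a nonzero multiple of $(x_{RTLS}^T,-1)^T$.*

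*Proof.* With $P=M-\lambda I$, the equation reads $PYN-NYP=N(Y+Y^T)N$. It does not involve the block $Y_{00}$, and it is unchanged if a multiple of $N$ is added to $P$.

Let $y=y(x_{RTLS})$ and $B=M+\lambda_LN-\lambda_*I$. The null space of $B$ is spanned by $y$, and $y^TNy=0$. So $Bz=-Ny$ has a solution. For

$$Y=yy^T+yz^T-zy^T$$

we obtain $BYN-NYB=2Nyy^TN=N(Y+Y^T)N$. Setting $Y_{00}$ to zero does not alter the last column of $Y+Y^T$, which is $-2y$. This gives an eigenvector of the stated form.

Now let $\lambda\le\lambda_*$ be real. By the proof of Theorem 2.3, null vectors of $N$ have Rayleigh quotient greater than $\lambda_*$, so $P_{00}$ is nonsingular. The off-diagonal blocks of the equation give

$$Y_{01}=-P_{00}^{-1}P_{01}Y_{11},\qquad Y_{10}=-Y_{11}P_{10}P_{00}^{-1}.$$

In the notation of (2.5), the remaining block is

$$GY_{11}N_1-N_1Y_{11}G=N_1(Y_{11}+Y_{11}^T)N_1.$$

Let $Y_+$ and $Y_-$ be the symmetric and skew-symmetric parts of $Y_{11}$. Splitting the last equation in the same way gives the commutator relations

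$$[C,Y_+N_1]=0,\qquad[C,Y_-N_1]=2Y_+N_1.$$

By Lemma 2.3, $C$ is nonderogatory, so every matrix commuting with it is a polynomial in $C$. If $Y_+=0$, then $Y_-$ is a polynomial in $C$ times $N_1^{-1}$. Such a matrix is symmetric, so $Y_-=0$. Hence $Y$ is determined by $Y_+$.

Write $Y_+N_1=g(C)$. The second relation gives $\operatorname{tr}(g(C)C^j)=0$ for all $j\ge0$, so $g$ vanishes at every eigenvalue of $C$. For $\lambda<\lambda_*$ there is no critical triple with value $\lambda$, by Theorem 2.3. Then $C$ has simple eigenvalues, $g(C)=0$, and $Y=0$. For $\lambda=\lambda_*$, Lemma 2.3 shows that $C$ has one double eigenvalue and that the others are simple. The possible matrices $g(C)$ then form a space of dimension one. $\square$

### 3.2. The choice of parameter.

The algorithms in [15] differ in whether $\delta$ or $\lambda_L$ is prescribed. If $\theta=\lambda_L$ is prescribed, eliminating $x$ from the first two equations of (2.6) leaves a polynomial of degree $2n+1$ in $\lambda$. The stationary points for a given $\lambda_L$ are thus available at linear order for every $L$. The larger orders (1.4) come from the requirement to meet a given $\delta$ or $\mu$.

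### 3.3. Transformation to standard form.

Regularized least squares can be transformed to the case $L=I$ by standard factorizations [6]. For RTLS this is impossible without enlarging the problem. A standard-form RTLS problem with $n'$ unknowns is solved by an SVD and a secular equation of degree at most $2n'$ [7, 8]. Consider an exact reduction to finitely many such solves, using factorizations of order less than $D_{\rm con}$. Under the hypotheses of Theorem 2.3, one of the solves must have $n'\ge D_{\rm con}/2$. By (1.4) and (2.9), this exceeds $n$ unless $L^TL$ is a multiple of $I$.

## 4. Examples.

*Example 4.1* (first differences). For $n\ge4$, the $(n-1)\times n$ first-difference matrix has the distinct singular values $2\sin(j\pi/2n)$, $1\le j<n$. Table 4.1 compares it with two other choices of $L$. For the size $n=64$ used in [15], the least orders are $4158$ and $8318$. The pencil (3.1) has order $n^2+2n$, which is optimal up to a factor $1+O(1/n)$.

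TABLE 4.1. *Least order of an eigenproblem for almost all data, $n\ge4$.*

| $L$ | Constrained (1.1) | Penalized (1.2) |
|---|---|---|
| Identity | $2n$ | $4n+1$ |
| First difference | $n^2+n-2$ | $2n^2+2n-2$ |
| Rank $n$, distinct singular values | $n^2+n$ | $2n^2+2n+1$ |

*Example 4.2* (several quadratic constraints). Take $q\equiv1$ and $h=0$, and let $X$ be cut out by $j$ generic real quadratic equations, where $1\le j<n$ and $n\ge3$. Then $X$ is smooth and irreducible and is not an affine subspace. Nie and Ranestad [12] showed that a generic quadratic objective has $2^j\binom nj$ stationary points on $X$. By Theorem 2.2, this is also the least order. For $j=2$ it is $2n(n-1)$. Thus, for the generalized Celis–Dennis–Tapia problem with generic data and both constraints active, the order $O(n^2)$ used in [16] is optimal up to a constant factor.

*Example 4.3* (nearest points). Take $q\equiv1$ and $h=0$, and let $X$ be any variety satisfying (H1). Up to an additive constant, a generic $\psi_M$ has the form $(x-u)^TW(x-u)$. Theorem 2.1 shows that the nearest-point problem on $X$ has full symmetric Galois group when both $u$ and the symmetric weight matrix $W$ are part of the input. This answers the question in [5] for that setting. The low-rank example of section 1 shows that the conclusion can fail for fixed $W$.

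## 5. Conclusions.

Let $m\ge n$ and let $L$ have rank at least three. For almost all data, with an active constraint in (1.1) or an attained minimum in (1.2), we have shown the following.

1. The solution dependence in the RTLS eigenproblem can be removed. The least order at which this is possible is $D_{\rm con}$ for (1.1) and $D_{\rm pen}$ for (1.2).
2. For the first-difference operator both orders are quadratic in $n$. For large $n$, no method built from arithmetic, radicals, and eigenproblems of order $O(n)$ terminates with the exact solution. An outer iteration, such as those of [15, 19], is then unavoidable.
3. The explicit pencil (3.1) yields the solution of (1.1) from its smallest real eigenvalue.

The underlying obstruction is not special to ellipsoids. On any fixed irreducible real variety other than an affine subspace, and for almost every $M$, the least order equals the number of complex stationary points whenever that number is at least five.
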